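# INEXACT DUAL METHODS FOR MULTIUSER OPTIMIZATION: THE COST OF UNCOORDINATED INNER LOOPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inexact dual method, an operator posts prices, users respond with a few warm-started projected gradient steps on a regularized Lagrangian, and the operator observes the resulting constraint values. We determine the worst-case number of rounds when the operator observes nothing else but may choose bounded prices by any rule. Let $Q$ be the condition number of the regularized dual problem, and let $T$ be the relaxation time, in rounds, of users who take $K$ steps per round. We consider smooth convex problems of unrestricted size, a steplength at most the reciprocal of the smoothness constant, $Q\ge81$, and a relative squared error $\delta\le1/Q$. If every user takes exactly $K$ steps per round, the answer is $\Theta((T+\sqrt Q)\ln(1/\delta))$. If the problem is separable and every user takes *at least* $K$ steps, it is $\Theta(T\sqrt Q\ln(1/\delta))$. Thus additional work by users can turn a sum into a product. Our main result is the lower bound in the second case. It uses linear costs and constraints, and it holds for randomized operators who know the constraints and all step counts in advance.

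## 1. Introduction.

We study the limits of price-based methods for the multiuser problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{i=1}^N f_i(x_i)+c(x)\\
\text{subject to}\quad & d_j(x)\le0,\quad j=1,\dots,m,\\
& x_i\in X_i,\quad i=1,\dots,N.
\end{aligned}\tag{1.1}
$$

The cost $f_i$ and the set $X_i$ are private to user $i$. An operator assigns prices to the shared constraints and adjusts them after measuring $d(x)$. In flow control [7], these measurements are the excess loads on the links.

Koshal, Nedić and Shanbhag [5] regularize the Lagrangian of (1.1) in both variables. They analyze a dual method in which $K$ primal gradient steps replace the exact response to each price. Their bound [5, Proposition 4.5] has a geometrically decaying term and a residual that vanishes as $K$ grows, but not as the rounds proceed. The proof uses the inner loop only through a contraction estimate. On separable problems, this estimate remains true if some users take more than $K$ steps. That situation is natural when a round has a fixed duration and $K$ is the number of steps that every user can guarantee.

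We ask how far this result can be improved if the operator may use any price rule. The answer depends on the dual condition number $Q$ and the users' relaxation time $T$, both defined in (2.2). Under the assumptions of Section 2, for $Q\ge81$ and relative squared error $\delta\le1/Q$, we prove the following.

(1) If users take at least $K$ steps per round, every rule that observes only constraint values needs $\Omega(T\sqrt Q\ln(1/\delta))$ rounds on some separable problem. The size of this problem is polynomial in the number of rounds.

(2) On separable problems, this order is attained by a rule that holds each price for about $2T$ rounds.

(3) If users take exactly $K$ steps per round, the optimal order is $(T+\sqrt Q)\ln(1/\delta)$, even with coupled costs and nonlinear constraints.

When $T=\sqrt Q$, for example, permission to take extra steps raises the complexity from order $\sqrt Q$ to order $Q$. This happens although an extra step never increases the value of a user's own subproblem. Two of the aims set out in [5] are a single timescale and limited coordination. Statements (1) and (2) show that, once inner loops are uncoordinated, no rule improves on the worst-case order of a two-timescale scheme.

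Error bounds for inexact dual gradient methods and their accelerated versions appear in [3, 8], and an asynchronous version of the regularized primal-dual method is studied in [4]. For bilinear coupling, Chen and Loris [2] prove exact convergence of a nested method with a fixed number of warm-started inner iterations. Sadiev, Kovalev and Richtárik [11] retain an accelerated outer rate with inexact proximal steps. Our upper bounds belong to this line of work. They combine optimistic updates [10] with averaging, a route to acceleration developed in [13], and we include them to show that the lower bound is tight and is caused by the lack of coordination.

Known lower bounds for saddle-point problems [16] account for the term $\sqrt Q$. Product bounds are known when gradients are delayed [1] and when a communication graph varies with time [6]; see also [15]. In those models, a delay or a missing edge withholds information. Here every user receives every price and responds in the same round. Vasin and Gasnikov [12] show that relative gradient errors obstruct acceleration for linear-span methods, whereas our gradients and measurements are exact and we make no span assumption. We borrow the chain structure of hard instances from [9], the use of random rotations from work such as [14], and the idea of a schedule that follows the spread of information from [6]. The new ingredient is a population of users whose responses cancel exactly on every constraint that the operator has not yet reached.

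Section 2 describes the model. Section 3 proves the lower bound, and Section 4 gives the matching rules. Section 5 concludes.

All norms are Euclidean. We write $\Pi_X$ for the projection onto $X$, $[y]_+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 2. Problem Formulation.

Fix positive numbers $\nu,\epsilon,M,\Lambda$, a steplength $\alpha\in(0,1/\nu)$ and an integer $K\ge1$. Put $X=X_1\times\dots\times X_N$ and

$$
\mathcal L(x,\lambda)=f(x)+\frac\nu2\|x\|^2+\lambda^Td(x),\qquad 
\mathcal D=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le\Lambda\}.
$$

**Assumption 1.** *The sets $X_i$ are nonempty, compact and convex. The functions $f_i$, $c$ and $d_j$ are convex and continuously differentiable. Some point of $X$ satisfies all coupling constraints strictly.*

As in [5], the target is the unique saddle point $(x^*,\lambda^*)$ of $\mathcal L(x,\lambda)-\frac\epsilon2\|\lambda\|^2$ on $X\times\mathbb R^m_+$. It is characterized by

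$$
x^*=\operatorname*{argmin}_{x\in X}\mathcal L(x,\lambda^*),\qquad \lambda^*=[d(x^*)]_+/\epsilon.\tag{2.1}
$$

**Assumption 2.** *The map $d$ is $M$-Lipschitz on $X$, and $\lambda^*\in\mathcal D$.*

**Assumption 3.** *For each $\lambda\in\mathcal D$, the map $\nabla_x\mathcal L(\cdot,\lambda)$ is $(1/\alpha)$-Lipschitz on $X$.*

We call a problem *admissible* if it satisfies these assumptions. It is *separable* if $c=0$ and $d$ is a sum of functions of the individual $x_i$. For a starting point $x^0\in X$, define

$$
Q=\frac{M^2}{\nu\epsilon},\qquad T=\frac1{1-(1-\alpha\nu)^K},\qquad 
\Delta_0=\nu\|x^0-x^*\|^2+\epsilon\|\lambda^*\|^2.\tag{2.2}
$$

In round $t\ge1$, the operator posts $\lambda^t\in\mathcal D$. Starting from $x_i^{t-1}$, user $i$ performs $K_i^t$ steps

$$
x_i\leftarrow\Pi_{X_i}\big(x_i-\alpha\nabla_{x_i}\mathcal L(x,\lambda^t)\big)\tag{2.3}
$$

and arrives at $x_i^t$. The operator observes $d(x^t)$ and forms an estimate $\hat\lambda^t\in\mathbb R^m$.

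A *price rule* is any measurable, possibly randomized, way of choosing prices and estimates. It may use past observations, the fixed parameters, the map $d$, the point $x^0$ and the entire schedule $\{K_i^t\}$. It has no direct access to the costs or the sets $X_i$.

The schedule is *uniform* if $K_i^t=K$ for all $i,t$, with the users stepping simultaneously. An *uncoordinated* schedule is only required to satisfy $K_i^t\ge K$. We consider the latter only for separable problems, where the order of the users' steps is immaterial.

Let $\mathcal N_=(\delta)$ be the least $t$ for which some rule guarantees

$$
\mathbb E\big[\nu\|x^t-x^*\|^2+\epsilon\|\hat\lambda^t-\lambda^*\|^2\big]\le\delta\Delta_0
$$

for all admissible problems and starting points under the uniform schedule. Define $\mathcal N_\ge(\delta)$ in the same way for separable admissible problems and all uncoordinated schedules.

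The following example shows how extra steps can conceal information.

**Example 1.** *Two users with zero costs and large intervals $X_i$ start at zero and produce the loads $\sqrt\rho\,x_1+x_2$ and $\sqrt\rho\,x_1-x_2$, where $\rho>1$. A price $y$ on the first load has the exact response $-(\sqrt\rho,1)y/\nu$. If the users cover fractions $s_1$ and $s_2$ of the way to this response, the second load becomes $-(\rho s_1-s_2)y/\nu$. Equal effort reveals that the loads are coupled. If $s_2=\rho s_1$, the second load does not move.*

## 3. A Lower Bound for Uncoordinated Inner Loops.

We now sustain the cancellation of Example 1 over many rounds. Section 3.1 defines the users, and Section 3.2 constructs the problem and solves it. Section 3.3 identifies what the loads reveal. The lower bound follows in Section 3.4 and is extended to steplengths in Section 3.5.

Throughout, we assume $Q\ge81$, fix a horizon $n\ge1$ and an integer $K'\ge K$, and set

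$$
\rho=\frac{1-(1-\alpha\nu)^{K'}}{1-(1-\alpha\nu)^K},\qquad p=\frac1{\rho+2},\qquad q=(\rho-1)p=1-3p.\tag{3.1}
$$

### 3.1. Users and routes.

There is one user for each sequence $\sigma=(\sigma_0,\dots,\sigma_n)\in\{-1,0,1\}^{n+1}$ whose support is a nonempty interval and whose first nonzero entry is $1$. To weight the users, consider the Markov kernel

$$
P(v,v)=\rho p,\quad P(v,-v)=p,\quad P(v,0)=p\quad(v=\pm1),\qquad P(0,0)=1.
$$

If the support of $\sigma$ begins at $a$, let $W(\sigma)$ be $\prod_{j>a}P(\sigma_{j-1},\sigma_j)$ when $a=0$, and $p$ times this product when $a\ge1$. Thus unit mass starts at index $0$, and mass $p$ starts at each later index. Write $\langle F\rangle=\sum_\sigma W(\sigma)F(\sigma)$.

Choose $\beta\in(q,1)$ satisfying

$$
(1-\beta)^2(1-q^2)=\eta(1-q\beta)(\beta-q),\qquad \eta=56p/Q.\tag{3.2}
$$

A root exists because the difference of the two sides changes sign between $q$ and $1$. The identity $(1-q\beta)(\beta-q)=\beta(1-q)^2-q(1-\beta)^2$ gives $(1-\beta)^2/\beta\le\eta(1-q)=168p^2/Q$. Hence

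$$
1-\beta\le\ln\frac1\beta\le\frac{1-\beta}{\sqrt\beta}\le\frac{13p}{\sqrt Q}\le\frac{3p}2.\tag{3.3}
$$

Define $\mu>0$ by $\mu^2=(1-\beta)(1-q)/(1-q\beta)$, so that $\mu^2\le1-q=3p$.

The constraints will form $n+1$ groups. The coefficients of user $\sigma$ in these groups are

$$
c_j(\sigma)=\sigma_j-\sigma_{j-1}\quad(1\le j\le n),\qquad c_{n+1}(\sigma)=-\mu\sigma_n.
$$

Its *route* is $\{j:c_j(\sigma)\ne0\}$, and $\ell(\sigma)\ge1$ is the size of the route. Let $\mathcal H_j$ be the space of real functions of $(\sigma_0,\dots,\sigma_j)$ that vanish when all these entries are zero.

**Lemma 3.1.** *For $0\le j\le k\le n$ and $F\in\mathcal H_j$, we have*

$$
\langle F\sigma_k\rangle=q^{k-j}\langle F\sigma_j\rangle,\qquad \langle\sigma_j\sigma_k\rangle=q^{k-j}.\tag{3.4}
$$

*Moreover, $\langle\ell c_j^2\rangle\le26p$ for $1\le j\le n+1$.*

*Proof.* A sequence that has already started evolves according to $P$, and $\sum_{v'}P(v,v')v'=qv$. This proves the first identity. At each index, a fraction $p$ of the nonzero mass stops and mass $p$ starts. Therefore $\langle\sigma_j^2\rangle=1$, and the second identity follows.

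Let $\ell_j$ count the route elements not exceeding $j$, and put $m_j=\langle\sigma_j^2\ell_j\rangle$. Then $m_0=0$ and $m_j=(1-p)m_{j-1}+2p$, where $2p$ accounts for sign changes and starts. Thus $m_j\le2$. Let $m'_j$ be the expected number of route elements after $j$, given $\sigma_j\ne0$. Then $m'_n=1$ and $m'_{j-1}=(1-p)m'_j+2p$, so $m'_j\le2$.

For $1\le j\le n$, starts, stops and sign changes at $j$ each have mass $p$. They have $c_j^2=1$, $1$ and $4$, respectively. Consequently,

$$
\langle\ell c_j^2\rangle=p(1+m'_j)+p(m_{j-1}+1)+4p(m_{j-1}+1+m'_j)\le26p.
$$

Finally, $\langle\ell c_{n+1}^2\rangle=\mu^2(m_n+1)\le9p$. □

### 3.2. The problem and its solution.

Let $b=5n(n+1)$ and $\omega=M^2/(56p)$, so that $\omega\eta=\nu\epsilon$. The decision of user $\sigma$ has one block $x_{\sigma,j}\in\mathbb R^b$ for each $j$ on its route. The load of group $j$ is

$$
(Ax)_j=\sum_{\sigma:\,c_j(\sigma)\ne0}\sqrt{\omega W(\sigma)\ell(\sigma)}\,|c_j(\sigma)|\,x_{\sigma,j}.
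$$

We add a scalar user with decision $\xi\in[-1,0]$ and cost $-M\Lambda\xi$. There are $m=2b(n+1)$ coupling constraints, given by

$$
d(x)=(Ax,-Ax)+\sqrt{4p\omega/m}\;\xi\,\mathbf 1.
$$

The private data depend on orthogonal $b\times b$ matrices $U_1,\dots,U_{n+1}$. Define the isometry

$$
E_\sigma\zeta=\ell(\sigma)^{-1/2}\big(\operatorname{sign}(c_j(\sigma))\,U_j\zeta\big)_{j:\,c_j(\sigma)\ne0},\qquad\zeta\in\mathbb R^b.
$$

Introduce the scalars

$$
\bar y_0=\gamma\frac{(1-\beta)(1-q)}{\beta-q},\qquad 
\bar y_j=\gamma(1-\beta)\beta^{j-1}\ \ (1\le j\le n),\qquad 
\bar y_{n+1}=\gamma\mu\beta^n,
$$

where $\gamma>0$ is small enough that $\sum_{j\ge1}\bar y_j^2\le\Lambda^2$. Fix a unit vector $e\in\mathbb R^b$, put $R=(\bar y_0+3(n+1)\Lambda)/\nu$, and let

$$
X_\sigma=\big\{\sqrt{\omega W(\sigma)}\,E_\sigma\zeta:\|\zeta\|\le R\big\},\qquad 
f_\sigma(x_\sigma)=\sqrt{\omega W(\sigma)}\,\bar y_0\sigma_0\,(E_\sigma e)^Tx_\sigma.
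$$

We take $c(x)=0$ and $x^0=0$.

Write $x_\sigma=\sqrt{\omega W(\sigma)}E_\sigma\zeta_\sigma$. For $\lambda=(\lambda^+,\lambda^-)$, let $y=\lambda^+-\lambda^-$ be the net price, with blocks $y_j\in\mathbb R^b$. When $\xi=0$, substitution gives

$$
(Ax)_j=\omega U_j\langle c_j\zeta\rangle,\qquad 
\mathcal L(x,\lambda)=\omega\Big\langle\frac\nu2\|\zeta\|^2+\pi^T\zeta\Big\rangle,\qquad 
\pi_\sigma=\bar y_0\sigma_0e+\sum_{j=1}^{n+1}c_j(\sigma)U_j^Ty_j.\tag{3.5}
$$

For $\lambda\in\mathcal D$ we have $|c_j|\le2$ and $\|y_j\|\le\sqrt2\Lambda$, so $\|\pi_\sigma\|\le\nu R$. The exact response of user $\sigma$ is therefore $\zeta_\sigma=-\pi_\sigma/\nu$. Also, $\partial\mathcal L/\partial\xi\le(\sqrt{4p\omega}-M)\Lambda<0$ at $\xi=0$. Thus $\xi=0$ is optimal for every $\lambda\in\mathcal D$, and the scalar user never moves.

**Lemma 3.2.** *For every choice of the matrices $U_j$, the problem is separable and admissible. Its optimal net prices are $y_j^*=\bar y_jU_je$. The number $\Delta_0>0$ does not depend on the matrices, and*

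$$
\epsilon\bar y_{n+1}^2\ge\tfrac13\beta^{2n}\Delta_0.\tag{3.6}
$$

*Proof.* Taking $\xi=-1$ and all other decisions zero gives a Slater point. The matrix $AA^T$ is diagonal with entries $\omega\langle\ell c_j^2\rangle$. By Lemma 3.1, $\|\nabla d\|^2\le52p\omega+4p\omega=M^2$. Assumption 3 holds because the costs and constraints are linear and $\nu<1/\alpha$.

Let $\bar\pi=\bar y_0\sigma_0+\sum_{j\ge1}\bar y_jc_j$. Collecting coefficients gives $\bar\pi=\gamma(1-\beta)^2\sum_{i=0}^nz_i\sigma_i$, where

$$
z_0=\frac1{\beta-q},\qquad z_i=\beta^{i-1}\ \ (0<i<n),\qquad z_n=\frac{\beta^{n-1}}{1-q\beta}.
$$

Forward and backward induction yield, respectively,

$$
\sum_{i\le j}q^{j-i}z_i=\frac{\beta^j}{\beta-q}\quad(j<n),\qquad 
\sum_{i\ge j}q^{i-j}z_i=\frac{\beta^{j-1}}{1-q\beta}\quad(j>0).
$$

It follows that $\sum_iq^{|i-j|}z_i=\beta^j(1-q^2)/((\beta-q)(1-q\beta))$ for $0\le j\le n$. By (3.2) and (3.4),

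$$
\langle\sigma_j\bar\pi\rangle=\gamma\eta\beta^j\quad(0\le j\le n),\qquad 
\langle c_j\bar\pi\rangle=-\eta\bar y_j\quad(1\le j\le n+1).\tag{3.7}
$$

Set $y_j^*=\bar y_jU_je$ and $\lambda^*=([y^*]_+,[-y^*]_+)$, which lies in $\mathcal D$. The exact response $x^*$ has $\zeta=-\bar\pi e/\nu$. Equations (3.5) and (3.7) give $Ax^*=\epsilon y^*$, so (2.1) holds. Using (3.7) again,

$$
\Delta_0=\frac\omega\nu\langle\bar\pi^2\rangle+\epsilon\sum_{j\ge1}\bar y_j^2=\epsilon\gamma\bar y_0.
$$

Hence $\epsilon\bar y_{n+1}^2/\Delta_0=\beta^{2n}(\beta-q)/(1-q\beta)$. By (3.3), $\beta-q\ge3p/2$ and $1-q\beta\le9p/2$, which proves (3.6). □

### 3.3. Properties of the loads.

The schedule is fixed in advance:

$$
K_\sigma^t=\begin{cases}K'&\text{if }t\le n\text{ and }\sigma_t=-\sigma_{t-1}\ne0,\\ K&\text{otherwise.}\end{cases}\tag{3.8}
$$

The scalar user always takes $K$ steps.

One step (2.3) replaces $\zeta_\sigma$ by $(1-\alpha\nu)\zeta_\sigma-\alpha\pi_\sigma$. This is a convex combination of $\zeta_\sigma$ and $-\pi_\sigma/\nu$, so it remains in the ball of radius $R$. Thus a round acts as

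$$
\zeta^t=\zeta^{t-1}-s_t\big(\zeta^{t-1}+\pi^t/\nu\big),\qquad\zeta^0=0,\tag{3.9}
$$

where $s_t(\sigma)=\rho/T$ if $\sigma$ changes sign at $t$, and $s_t(\sigma)=1/T$ otherwise.

Let $y_i^\tau$ be the net price of group $i$ in round $\tau$, and put $Y_i^\tau=U_i^Ty_i^\tau$. We call $Y_i^\tau$ *premature* if $i\ge\tau$.

**Lemma 3.3.** *For $1\le t<j\le n+1$, the vector $U_j^T(Ax^t)_j$ is a linear combination of the premature vectors $Y_i^\tau$ with $\tau\le t$. Its coefficients depend neither on the prices nor on the matrices $U_i$.*

*Proof.* By linearity of (3.9),

$$
\zeta_\sigma^t=\phi_0^t(\sigma)e+\sum_{\tau\le t}\sum_{i=1}^{n+1}\phi_{i,\tau}^t(\sigma)Y_i^\tau.
$$

Each coefficient function satisfies a recursion

$$
\phi^t=\phi^{t-1}-s_t(\phi^{t-1}+g^t),\qquad\phi^0=0.
$$

For $\phi_0$, the input is $g^t=\bar y_0\sigma_0/\nu$. For $\phi_{i,\tau}$, it is $g^t=c_i/\nu$ when $t=\tau$, and zero otherwise.

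Consider $\phi_0$, or $\phi_{i,\tau}$ with $i<\tau$. In both cases $g^t\in\mathcal H_{t-1}$ for every $t$. We claim that

$$
\phi^t\in\mathcal H_t\qquad\text{and}\qquad\langle\phi^t\sigma_k\rangle=0\quad(t\le k\le n).
$$

This is clear for $t=0$. Suppose it holds for $t-1$, and let $F=\phi^{t-1}+g^t\in\mathcal H_{t-1}$. Summing over the transition at index $t$ gives

$$
\langle s_tF\sigma_t\rangle=\Big(\rho p\cdot\frac1T-p\cdot\frac\rho T\Big)\langle F\sigma_{t-1}\rangle=0.
$$

Since $s_tF\in\mathcal H_t$, (3.4) gives $\langle s_tF\sigma_k\rangle=0$ for all $k\ge t$. This proves the claim.

For $j>t$, the function $c_j$ is a linear combination of the $\sigma_k$ with $k\ge t$. Therefore $\langle c_j\phi^t\rangle=0$ for all the coefficient functions just considered. By (3.5), only premature vectors contribute to $U_j^T(Ax^t)_j$. □

The operator may still probe groups that it has not reached. The next lemma shows that it learns little by doing so.

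**Lemma 3.4.** *Let $U_1,\dots,U_{n+1}$ be independent and uniformly distributed on the orthogonal group. Under any price rule, every vector $\hat u$ that the operator computes after $n$ rounds satisfies $\mathbb E\|\hat u-U_{n+1}e\|^2\ge3/4$.*

*Proof.* Condition on the operator's internal randomness. We reveal the matrices gradually, while maintaining a known subspace $Z\subset\mathbb R^b$, initially $\{0\}$. Before round $t$, the following will hold.

(a) The matrices $U_1,\dots,U_{t-1}$ and the restrictions $U_j|_Z$ for $j\ge t$ have been revealed.

(b) Given everything revealed, the matrices $U_j$, $j\ge t$, are independent and uniform subject to these restrictions.

(c) The revealed data determine all earlier observations and all earlier vectors $Y_i^\tau$. The premature ones lie in $Z$.

In particular, the revealed data determine $\lambda^t$. For $i=t,\dots,n+1$ in turn, let $w$ be the component of $y_i^t$ orthogonal to $U_iZ$. If $w\ne0$, reveal $v=U_i^Tw/\|w\|$, which is conditionally uniform on the unit sphere of $Z^\perp$. Then reveal $U_jv$ for the other $j\ge t$, and enlarge $Z$ by $v$. Conditioning a uniform orthogonal map on the image or preimage of one vector leaves it uniform between the orthogonal complements, so (b) persists. The vector $Y_i^t$ is now known and lies in $Z$.

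Next reveal $U_t$. All vectors $Y_i^\tau$ with $\tau\le t$ are known, so (3.5) and (3.9) determine the loads of groups $j\le t$. Lemma 3.3 and the restrictions $U_j|_Z$ determine the other loads. Thus (a)–(c) hold for $t+1$.

Over $n$ rounds, at most $J=n(n+1)$ orthonormal vectors $v$ are added to $Z$. For each of them, the conditional expectation of $(e^Tv)^2$ is at most $1/(b-J)=1/(4J)$. The final subspace therefore satisfies $\mathbb E\|\Pi_Ze\|^2\le1/4$.

Given the final revealed data, $\hat u$ and $U_{n+1}\Pi_Ze$ are known, while $U_{n+1}(e-\Pi_Ze)$ has mean zero. Hence $\mathbb E\|\hat u-U_{n+1}e\|^2\ge\mathbb E\|e-\Pi_Ze\|^2\ge3/4$. □

### 3.4. The lower bound.

We can now state the main result.

**Theorem 3.5.** *Let $Q\ge81$, $K'\ge K$ and $n\ge1$, and define $\rho$ by (3.1). There is a distribution on separable admissible problems, with linear costs, $O(n^4)$ users and $O(n^3)$ linear coupling constraints, that has the following properties. The map $d$, the starting point, the number $\Delta_0>0$ and a schedule with values in $\{K,K'\}$ are common to all the problems. Every price rule satisfies*

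$$
\min\Big\{\mathbb E\,\epsilon\|\hat\lambda^n-\lambda^*\|^2,\ \ Q\,\mathbb E\,\nu\|x^n-x^*\|^2\Big\}\ \ge\ \frac{\Delta_0}8\exp\Big(-\frac{26\,n}{(\rho+2)\sqrt Q}\Big).
$$

*Proof.* Use the problem of Section 3.2, the schedule (3.8) and independent uniform matrices $U_j$. Let $\hat y$ be the net price of $\hat\lambda^n$. Since $\|\hat y-y^*\|^2\le2\|\hat\lambda^n-\lambda^*\|^2$, Lemma 3.4 with $\hat u=\hat y_{n+1}/\bar y_{n+1}$ and (3.6) give

$$
\mathbb E\,\epsilon\|\hat\lambda^n-\lambda^*\|^2\ge\tfrac38\epsilon\bar y_{n+1}^2\ge\tfrac18\beta^{2n}\Delta_0.
$$

The dual bound follows from (3.3). It also applies to the estimate $\tilde\lambda=[d(x^n)]_+/\epsilon$. By (2.1), $\epsilon\|\tilde\lambda-\lambda^*\|^2\le Q\nu\|x^n-x^*\|^2$, which gives the primal bound.

It remains to reduce the number of users. The recursion (3.9) does not involve $W$. The conclusions of Lemmas 3.2–3.4 therefore depend on $W$ only through the $O(n^4)$ numbers

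$$
\langle\sigma_j\sigma_k\rangle,\qquad\langle\ell c_j^2\rangle,\qquad\langle c_j\phi_0^t\rangle,\qquad\langle c_j\phi_{i,\tau}^t\rangle.
$$

These are linear in $W$. By Carathéodory's theorem for cones, some nonnegative weights with $O(n^4)$ nonzero entries give the same numbers. Use those weights and omit the users of weight zero. □

For $K'\ge\max\{K,1/(\alpha\nu)\}$ we have $\rho\ge T/2$, so the theorem gives the product $T\sqrt Q$.

For comparison, the exact dual method with dual steplength $\nu/M^2$ contracts the squared dual error by $(1-1/Q)^2$ per round [5, Proposition 4.2]. If $\rho+2>13\sqrt Q$, the bound of Theorem 3.5 decays more slowly than this. In that regime, no argument that also covers extra inner steps can remove the residual from [5, Proposition 4.5] and recover the exact method's rate with a constant that is uniform over admissible problems.

### 3.5. Extension to independently chosen steplengths.

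The schedule enters the proof only through the two fractions in (3.9). The theorem therefore also holds when every user takes exactly $K$ steps but chooses, in each round, between steplengths $\alpha$ and $\alpha'\in[\alpha,1/\nu]$. In that case $\rho=T(1-(1-\alpha'\nu)^K)$.

For $K=1$, the users perform the primal update of the primal-dual method [5, (3.18)] with time-varying steplengths, and $\rho=\alpha'/\alpha$. Any dual update based on constraint values then needs $\Omega((\alpha'/\alpha)\sqrt Q\ln(1/\delta))$ rounds in the worst case, for $Q\ge81$ and $\delta\le1/64$.

## 4. A Matching Dual Method.

Both upper bounds come from one rule. Section 4.1 derives the inequality that the rule needs from the users, and Section 4.2 proves convergence. Section 4.3 compares the bounds.

### 4.1. An inequality for the inner loops.

A *stage* is a block of rounds with a constant price. Under the uniform schedule, a stage is one round and we set $S=2T$. Under an uncoordinated schedule on a separable problem, a stage is $\lceil2T\rceil$ rounds and we set $S=2$.

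**Lemma 4.1.** *In either case, if a stage with price $\lambda\in\mathcal D$ on an admissible problem moves the users from $x$ to $x^+$, then*

$$
\mathcal L(x^+,\lambda)-\mathcal L(y,\lambda)\le\frac\nu4\Big((S-1)\|x-y\|^2-S\|x^+-y\|^2\Big)\qquad\text{for all }y\in X.\tag{4.1}
$$

*Proof.* In the uniform case, apply Lemma 6.1 of the appendix with $K$ steps. In the other case, each user takes some number $k\ge2TK$ of steps. Then $(1-\alpha\nu)^k\le(1-1/T)^{2T}<1/3$, so the constant $T_k$ of that lemma lies in $[1,3/2]$. Apply the lemma to each user's subproblem and add the results. □

### 4.2. The price rule.

Here subscripts count stages, and $x_k$ is the users' point after $k$ stages. Let

$$
\theta=\min\Big\{\frac1S,\frac1{3\sqrt Q}\Big\}.
$$

The first stage uses price zero. Set $u_1=v_1=0$, and for $k\ge1$ compute

$$
\begin{aligned}
w_k&=\Pi_{\mathcal D}\big((1-\theta)u_k+\tfrac\theta\epsilon d(x_k)\big),\\
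\lambda_k&=(1-\theta S)v_k+\theta Sw_k\qquad\text{(posted to obtain }x_{k+1}),\\
u_{k+1}&=\Pi_{\mathcal D}\big((1-\theta)u_k+\tfrac\theta\epsilon(2d(x_{k+1})-d(x_k))\big),\\
v_{k+1}&=(1-\theta)v_k+\theta w_k.
\end{aligned}\tag{4.2}
$$

All these vectors lie in $\mathcal D$. The operator's estimate is $v_k$. The rule does not use the individual step counts.

**Theorem 4.2.** *Let the problem be admissible, let $Q\ge1$, and consider either case of Section 4.1. Then rule (4.2) satisfies*

$$
\nu\|x_k-x^*\|^2+\epsilon\|v_k-\lambda^*\|^2\le72\,Q\,(1-\theta)^{k-1}\Delta_0\qquad\text{for all }k\ge1.
$$

*Proof.* Write $\psi(\lambda)=\frac\epsilon2\|\lambda\|^2$, $\mathcal L^*=\mathcal L(x^*,\lambda^*)$ and $\kappa=1/S-\theta\ge0$. Let $G(y)=\mathcal L(y,\lambda^*)-\mathcal L^*$, so that $G(y)\ge\frac\nu2\|y-x^*\|^2$ on $X$. Define

$$
\Psi_k=\max_{y\in X}\Big\{\frac\nu4\|y-x_k\|^2-\mathcal L(y,v_k)\Big\},\qquad B_k=\Psi_k+\mathcal L(x_k,v_k)\ge0,
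$$

and $\Gamma_k=\Psi_k+\psi(v_k)+\mathcal L^*-\psi(\lambda^*)$. Taking $y=x^*$ and using strong concavity in the price gives

$$
\Gamma_k\ge\frac\nu4\|x_k-x^*\|^2+\frac\epsilon2\|v_k-\lambda^*\|^2.
$$

It therefore suffices to show that

$$
V_k=\Gamma_k+2\kappa B_k+2\theta G(x_k)+\frac\epsilon2\|u_k-\lambda^*\|^2
$$

satisfies $V_{k+1}\le(1-\theta)V_k$ and $V_1\le18Q\Delta_0$.

*Primal estimate.* We have $v_{k+1}=(1-1/S)v_k+\lambda_k/S$, and $\mathcal L$ is affine in the price. Divide (4.1) by $S$, subtract $(1-1/S)\mathcal L(y,v_k)$, rearrange and maximize over $y$. This gives

$$
\Psi_{k+1}\le(1-1/S)\Psi_k-\mathcal L(x_{k+1},\lambda_k)/S.\tag{4.3}
$$

Add $\mathcal L(x_{k+1},v_{k+1})$ to both sides. Since $\Psi_k+\mathcal L(x_{k+1},v_k)\ge0$, we obtain

$$
B_{k+1}\le\Psi_k+\mathcal L(x_{k+1},v_k).\tag{4.4}
$$

Let $h_k=\frac\nu4\|x_{k+1}-x_k\|^2$. Inequality (4.1) with $y=x_k$ reads

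$$
0\le\big(\mathcal L(x_k,\lambda_k)-\mathcal L(x_{k+1},\lambda_k)\big)/S-h_k.
$$

Add this to (4.3), substitute $\mathcal L(\cdot,\lambda_k)/S=\kappa\mathcal L(\cdot,v_k)+\theta\mathcal L(\cdot,w_k)$, and use (4.4). With $D_k=2d(x_{k+1})-d(x_k)$, the result is

$$
\begin{aligned}
\Psi_{k+1}+2\kappa B_{k+1}\le{}&(1-\theta)\Psi_k+\kappa B_k-h_k\\
&-\theta\big(\mathcal L^*+2G(x_{k+1})-G(x_k)+D_k^T(w_k-\lambda^*)\big).
\end{aligned}\tag{4.5}
$$

*Dual estimate.* The point $u_{k+1}$ minimizes over $\mathcal D$ the $\epsilon$-strongly convex function

$$
H(w)=\theta\psi(w)-\theta D_k^Tw+(1-\theta)\frac\epsilon2\|w-u_k\|^2.
$$

The point $w_k$ minimizes the same function with $d(x_k)$ in place of $D_k$. Hence

$$
\begin{aligned}
H(u_{k+1})-H(w_k)&\ge\frac\epsilon2\|u_{k+1}-w_k\|^2-\theta(D_k-d(x_k))^T(u_{k+1}-w_k)\\
&\ge-\frac{2\theta^2M^2}\epsilon\|x_{k+1}-x_k\|^2\ \ge\ -h_k,
\end{aligned}
$$

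where the last step uses $\theta^2Q\le1/9$. Also, $H(\lambda^*)\ge H(u_{k+1})+\frac\epsilon2\|u_{k+1}-\lambda^*\|^2$. Together these imply

$$
\theta\big(D_k^T(\lambda^*-w_k)+\psi(w_k)-\psi(\lambda^*)\big)+\frac\epsilon2\|u_{k+1}-\lambda^*\|^2\le(1-\theta)\frac\epsilon2\|u_k-\lambda^*\|^2+h_k.
$$

Add this to (4.5) and use $\psi(v_{k+1})\le(1-\theta)\psi(v_k)+\theta\psi(w_k)$. Since $\theta\le1/2$,

$$
V_{k+1}\le(1-\theta)\Big(\Gamma_k+\frac\epsilon2\|u_k-\lambda^*\|^2\Big)+\kappa B_k+\theta G(x_k)\le(1-\theta)V_k.
$$

*Initial value.* Let $F=\mathcal L(\cdot,0)$. For $y\in X$,

$$
F(y)-F(x^*)\ge G(y)-M\|\lambda^*\|\|y-x^*\|\ge G(y)-\frac\nu8\|y-x^*\|^2-2Q\Delta_0.\tag{4.6}
$$

For the first stage, (4.1) gives

$$
F(x_1)-F(x^*)\le\frac S4\big(\Delta_0-\nu\|x_1-x^*\|^2\big).\tag{4.7}
$$

As $S\ge2$ and $Q\ge1$, these inequalities yield

$$
G(x_1)+\frac{3S}{16}\nu\|x_1-x^*\|^2\le\frac54SQ\Delta_0.
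$$

In particular, $2\theta G(x_1)\le\frac52Q\Delta_0$ and $\frac34\nu\|x_1-x^*\|^2\le5Q\Delta_0$. Combining (4.6) with $\|y-x_1\|^2\le\frac32\|y-x^*\|^2+3\|x_1-x^*\|^2$ now gives $\Psi_1+F(x^*)\le7Q\Delta_0$.

By (2.1), $\mathcal L^*-\psi(\lambda^*)=F(x^*)+\psi(\lambda^*)$, so $\Gamma_1\le\frac{15}2Q\Delta_0$. By (4.7),

$$
2\kappa B_1\le\frac2S\Big(7Q\Delta_0+\frac S4\Delta_0\Big)\le\frac{15}2Q\Delta_0.
$$

The last term of $V_1$ is at most $\Delta_0/2$. Thus $V_1\le18Q\Delta_0$. □

### 4.3. The number of rounds.

**Corollary 4.3.** *For $Q\ge81$ and $0<\delta\le1/Q$,*

$$
\mathcal N_\ge(\delta)=\Theta\big(T\sqrt Q\,\ln(1/\delta)\big),\qquad 
\mathcal N_=(\delta)=\Theta\big((T+\sqrt Q)\ln(1/\delta)\big).
$$

*Proof.* In this range, $\ln(72Q/\delta)\le3\ln(1/\delta)$. Theorem 4.2 therefore reaches accuracy $\delta$ in $O((S+\sqrt Q)\ln(1/\delta))$ stages, which gives both upper bounds.

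Also, $\ln(1/(8\delta))\ge\frac12\ln(1/\delta)$. By Theorem 3.5, schedules with values in $\{K,K'\}$ require at least $(\rho+2)\sqrt Q\ln(1/\delta)/52$ rounds. Choosing $K'$ with $\rho\ge T/2$ proves the lower bound on $\mathcal N_\ge$. Choosing $K'=K$ gives the term $\sqrt Q$ in $\mathcal N_=$.

For the term $T$, take one user with $X=[-1,1]$, $f=0$, $d\equiv-1$ and $x^0=1$. Under every price rule, its relative squared error after $t$ rounds is $(1-1/T)^{2t}\ge\exp(-2t/(T-1))$. Hence $\mathcal N_=(\delta)\ge\frac12(T-1)\ln(1/\delta)$. □

## 5. Summary and conclusions.

We have determined how far the inexact dual method of [5] can be improved by changing the price rule, for an operator who observes constraint values. For admissible problems with $Q\ge81$ and $\delta\le1/Q$, the conclusions are as follows.

(1) Uniform inner loops: With warm starts, the residual error can be removed for every $K$. The optimal number of rounds is governed by the sum $T+\sqrt Q$.

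(2) Uncoordinated inner loops: On separable problems the residual can still be removed, but the optimal number of rounds is governed by the product $T\sqrt Q$. Randomization and advance knowledge of the schedule do not change this order.

The lower bound uses a worst-case schedule, and it does not apply to an operator who observes individual decisions. It would be of interest to settle that model, as well as the case of independent random step counts. A gap also remains when the counts are confined to $[K,K']$ with $1<\rho\ll T$. There our bounds place the coefficient of $\ln(1/\delta)$ between the orders $T+\rho\sqrt Q$ and $T\sqrt Q$.

## 6. Appendix.

We record a standard estimate for projected gradient steps.

**Lemma 6.1.** *Let $F$ be $\nu$-strongly convex with a $(1/\alpha)$-Lipschitz gradient on a closed convex set $X$, where $\alpha\nu<1$. Let $z_0\in X$, $z_{j+1}=\Pi_X(z_j-\alpha\nabla F(z_j))$ and $T_k=1/(1-(1-\alpha\nu)^k)$. For all $k\ge1$ and $y\in X$,*

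$$
F(z_k)-F(y)\le\frac\nu2\Big((T_k-1)\|z_0-y\|^2-T_k\|z_k-y\|^2\Big).
$$

*Proof.* Put $r=1-\alpha\nu$. The point $z_{j+1}$ minimizes over $X$ the function

$$
F(z_j)+\nabla F(z_j)^T(z-z_j)+\frac1{2\alpha}\|z-z_j\|^2,
$$

which majorizes $F$ and is $(1/\alpha)$-strongly convex. Comparing with $z=y$ and using strong convexity of $F$ gives

$$
F(z_{j+1})-F(y)\le\frac1{2\alpha}\big(r\|z_j-y\|^2-\|z_{j+1}-y\|^2\big).
$$

The choice $y=z_j$ shows that $F(z_j)$ is nonincreasing. We may therefore replace $F(z_{j+1})$ by $F(z_k)$ for $j<k$. Multiply by $r^{k-1-j}$ and sum over $j=0,\dots,k-1$. The right side telescopes, and the weights sum to $1/(\alpha\nu T_k)$. □

## REFERENCES

[1] Y. Arjevani, O. Shamir, and N. Srebro, *A tight convergence analysis for stochastic gradient descent with delayed updates*, in Algorithmic Learning Theory, 2020.

[2] J. Chen and I. Loris, *On starting and stopping criteria for nested primal-dual iterations*, arXiv:1806.07677, 2018.

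[3] O. Devolder, F. Glineur, and Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Mathematical Programming, 146 (2014), pp. 37–75.

[4] M. T. Hale, A. Nedić, and M. Egerstedt, *Asynchronous multi-agent primal-dual optimization*, arXiv:1606.01993, 2016.

[5] J. Koshal, A. Nedić, and U. V. Shanbhag, *Multiuser optimization: Distributed algorithms and error analysis*, SIAM Journal on Optimization, 21 (2011), pp. 1046–1081.

[6] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, *Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks*, in Advances in Neural Information Processing Systems, 2021.

[7] S. Low and D. Lapsley, *Optimization flow control, I: Basic algorithm and convergence*, IEEE/ACM Transactions on Networking, 7 (1999), pp. 861–874.

[8] I. Necoara and V. Nedelcu, *Rate analysis of inexact dual first-order methods: Application to dual decomposition*, IEEE Transactions on Automatic Control, 59 (2014), pp. 1232–1243.

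[9] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] A. Rakhlin and K. Sridharan, *Optimization, learning, and games with predictable sequences*, in Advances in Neural Information Processing Systems, 2013.

[11] A. Sadiev, D. Kovalev, and P. Richtárik, *Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox*, arXiv:2207.03957, 2022.

[12] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, 2026.

[13] J.-K. Wang and J. Abernethy, *Acceleration through optimistic no-regret dynamics*, in Advances in Neural Information Processing Systems, 2018.

[14] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems, 2016.

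[15] D. Yarmoshik and M. Klimenko, *A communication complexity lower bound for nonuniformly convex consensus optimization*, arXiv:2606.12675, 2026.

[16] J. Zhang, M. Hong, and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Mathematical Programming, 194 (2022), pp. 901–935.
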